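# Ensemble Kalman randomized maximum likelihood estimation performs spectral truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ensemble Kalman randomized maximum likelihood estimation (RMLE), each particle keeps one data perturbation for all iterations. This work asks what the method computes before it has converged. For linear problems, the answer is a truncated singular value decomposition. A direction whose initial spread is $\sigma\ll1$, in units of the noise, stays almost at rest until about iteration $\pi/(2\sigma)$ and then converges abruptly. In the mean field limit, reducing its residual by a factor $\beta$ takes $\pi/(2\sigma)+2\log(1/\sigma)+\log_2(1/\beta)+O(1)$ iterations, whereas the known bound is of order $\sigma^{-2}\log(1/\beta)$. Our main result proves the truncation law for finite ensembles, in operator norm and with the same constant $\pi/2$. It requires an ensemble size proportional to the effective dimension at the truncation level, with no other dependence on dimension, conditioning, or iteration number.

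## 1 Introduction

Ensemble Kalman inversion (EKI) [2] is a derivative-free method for least squares problems, and its linear behavior is well understood [3, 4, 5]. Stavrinides and Qian [1] combined it with randomized maximum likelihood estimation [6] by giving each particle its own fixed perturbation of the data. They proved that, in the mean field limit, the particles converge exponentially to RMLE samples in the observable directions populated by the ensemble. To our knowledge, theirs is the best available rate for this method. It is proportional to the smallest positive eigenvalue of a covariance-weighted Hessian when that eigenvalue is small. For ill-posed problems it therefore says little about any iteration that can be reached in practice. We ask what the ensemble represents at such an iteration.

For basic EKI, early stopping is related to Tikhonov regularization [7, 8], and ensembles of the order of an effective dimension are known to suffice for a single update [9]. Faster convergence has been obtained by changing the algorithm, through step sizes and covariance inflation [10, 11, 12] or momentum [13]. Inflation can even give a convergence factor independent of conditioning [12]. We leave the algorithm of [1] unchanged and show that fixing the perturbations already yields a quadratic acceleration and a sharp spectral cutoff. This resembles the mode-by-mode training of linear neural networks [14], although the dynamics and time scales differ.

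This work makes four contributions.

1. We determine the mean field iteration count in each direction of small initial spread, up to an absolute additive constant.
2. We show that a finite ensemble at iteration $i$ has resolved the singular values above $\pi/(2i)$ and has left those below it almost untouched. The ensemble may be much smaller than both the state and data dimensions.
3. We determine the leading-order number of iterations for full convergence of a finite ensemble.
4. We show that the ensemble size in the truncation law must in general grow linearly with the effective dimension.

Two ideas are borrowed. The scalar analysis is a slow passage near a parabolic fixed point [15], measured by an approximate Fatou coordinate [16]. The step from scalar inequalities to an operator estimate is a quantitative version of the spectral slicing argument of Ando and Hayashi [17, 18]. The main new work is to derive these inequalities from the noncommuting dynamics of a finite ensemble.

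Section 2 recalls the method. Section 3 states the results, Section 4 contains the analysis, and Section 5 concludes.

## 2 Background

### 2.1 Problem formulation

Let $\mathbf H\in\mathbb R^{n\times d}$, let $\mathbf y\in\mathbb R^n$, and let $\boldsymbol\Gamma$ be a positive definite noise covariance. Draw $\mathbf y^{(1)},\dots,\mathbf y^{(J)}$ independently from $\mathcal N(\mathbf y,\boldsymbol\Gamma)$. The RMLE sample $\mathbf v_\star^{(j)}$ is the minimum-norm minimizer of $\|\mathbf y^{(j)}-\mathbf H\mathbf v\|_{\boldsymbol\Gamma^{-1}}$. Ensemble Kalman RMLE [1, Algorithm 2] is the iteration

$$
\mathbf v_{i+1}^{(j)}=\mathbf v_i^{(j)}+\mathbf C_i\mathbf H^\top(\mathbf H\mathbf C_i\mathbf H^\top+\boldsymbol\Gamma)^{-1}\big(\mathbf y^{(j)}-\mathbf H\mathbf v_i^{(j)}\big),\tag{1}
$$

where $\mathbf C_i$ is the sample covariance of the particles, normalized by $N=J-1$. The initial ensemble is arbitrary and fixed, and all probabilities refer to the perturbations.

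Write

$$
\boldsymbol\Gamma^{-1/2}\mathbf H\mathbf C_0\mathbf H^\top\boldsymbol\Gamma^{-1/2}=\mathbf W\Sigma^2\mathbf W^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),
$$

with $\mathbf W^\top\mathbf W=I_r$, $\sigma_1\ge\dots\ge\sigma_r>0$, and $1\le r\le N$. The columns of $\mathbf U=\mathbf C_0\mathbf H^\top\boldsymbol\Gamma^{-1/2}\mathbf W\Sigma^{-2}$ are eigenvectors of $\mathbf C_0\mathbf H^\top\boldsymbol\Gamma^{-1}\mathbf H$ with eigenvalues $\sigma_\ell^2$.

We use the coordinates $x=\mathbf W^\top\boldsymbol\Gamma^{-1/2}\mathbf H\mathbf v\in\mathbb R^r$. Then $\mathbf Ux=\mathbf P\mathbf v$, where $\mathbf P$ is the projector of [1] onto the observable and populated subspace. If $\mathbf H$ is injective, the complementary component of each particle is constant. Otherwise it may move within $\ker\mathbf H$, and we do not study that motion.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $C$ is an absolute constant that may change between occurrences.

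### 2.2 The mean field iteration

In the mean field iteration of [1, Section 3.2], the $\ell$-th coordinate of the residual at step $i$ is $p_i(\sigma_\ell)$ times its initial value, where

$$
p_0=1,\qquad p_{i+1}=\frac{p_i}{1+\lambda_i},\qquad \lambda_i=\sigma^2p_i^2+(1-p_i)^2.\tag{2}
$$

The rate proved in [1] is

$$
p_{i+1}(\sigma)\le\exp\Big(-\frac{(i-1)\sigma^2}{1+2\sigma^2}\Big).\tag{3}
$$

Deterministic EKI obeys (2) without the term $(1-p_i)^2$. Its residual factor is therefore at least $(1+i\sigma^2)^{-1}$, so it needs at least $\sigma^{-2}$ iterations to halve the residual.

## 3 Spectral truncation by ensemble Kalman RMLE

This section introduces the residual map and states our results. All proofs except the first are deferred to Section 4.

### 3.1 The residual map

Let $O\in\mathbb R^{J\times N}$ have orthonormal columns orthogonal to $(1,\dots,1)^\top$, and set

$$
X_i=N^{-1/2}\big[x_i^{(1)},\dots,x_i^{(J)}\big]O,\qquad E=N^{-1/2}\big[x_\star^{(1)},\dots,x_\star^{(J)}\big]O.
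$$

The ensemble covariance in these coordinates is $F_i=X_iX_i^\top$. Define the contractions $R_0=I$ and $R_{i+1}=(I+F_i)^{-1}R_i$.

**Proposition 3.1.** *The entries of $E$ are independent $\mathcal N(0,1/N)$ variables, $X_0=\Sigma Z$ with $ZZ^\top=I$, and*

$$
x_i^{(j)}-x_\star^{(j)}=R_i\big(x_0^{(j)}-x_\star^{(j)}\big),\qquad X_i=R_i\Sigma Z+(I-R_i)E.\tag{4}
$$

*Proof.* The normal equations give $x_\star^{(j)}=\mathbf W^\top\boldsymbol\Gamma^{-1/2}\mathbf y^{(j)}$. These are independent Gaussian vectors with a common mean and identity covariance, which gives the law of $E$. The form of $X_0$ follows from $F_0=\Sigma^2$.

Let $\mathbf G_i=\boldsymbol\Gamma^{-1/2}\mathbf H\mathbf C_i\mathbf H^\top\boldsymbol\Gamma^{-1/2}$. By (1), each whitened misfit $\boldsymbol\Gamma^{-1/2}(\mathbf H\mathbf v_i^{(j)}-\mathbf y^{(j)})$ is multiplied by $(\mathbf I+\mathbf G_i)^{-1}$, so its increment lies in $\operatorname{ran}\mathbf G_i$. By induction, $\operatorname{ran}\mathbf G_i\subset\operatorname{ran}\mathbf W$ and $\mathbf G_i=\mathbf WF_i\mathbf W^\top$. Applying $\mathbf W^\top$ gives (4). ∎

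### 3.2 Mean field results

Define

$$
T(\sigma)=\frac{\pi}{2\sigma}+2\log\frac1\sigma.
$$

**Theorem 3.2.** *For all $\sigma\in(0,1]$:*

*(a) if $i<T(\sigma)$, then $1-p_i(\sigma)\le C/(T(\sigma)-i)$;*

*(b) if $i\ge T(\sigma)$, then $C^{-1}2^{T(\sigma)-i}\le p_i(\sigma)\le C\,2^{T(\sigma)-i}$.*

*For $\sigma\ge1$, we have $p_i(\sigma)\le C\,2^{-i}$.*

Thus the residual factor first falls below $\beta\le1/2$ at iteration $T(\sigma)+\log_2(1/\beta)+O(1)$. For $\sigma=10^{-3}$ and $\beta=10^{-6}$, the leading terms total about $1600$, while (3) requires about $1.4\times10^7$ iterations. The acceleration comes from the term $(1-p_i)^2$ in (2). Particles that move toward different targets spread apart, and their spread increases the gain.

### 3.3 Finite ensemble results

Define the truncation level and the effective dimension at iteration $i$ by

$$
\tau_i=\frac{\pi}{2i},\qquad r_i=\sum_{\ell=1}^r\frac{i^2\sigma_\ell^2}{1+i^2\sigma_\ell^2}.
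$$

Given $\epsilon\in(0,1)$, let $\Pi_+$ project onto the coordinates with $\sigma_\ell\ge(1+\epsilon)\tau_i$, and let $\Pi_-$ project onto those with $\sigma_\ell\le(1-\epsilon)\tau_i$.

**Theorem 3.3.** *There is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. If $\delta\in(0,1/2]$,*

$$
i\ge C_\epsilon,\qquad\text{and}\qquad J-1\ge C_\epsilon\big(r_i+\log(1/\delta)\big),
$$

*then with probability at least $1-\delta$:*

*(a) $\|\Pi_+R_i\|+\|R_i\Pi_+\|\le\epsilon$;*

*(b) $\|\Pi_-(I-R_i)\|+\|(I-R_i)\Pi_-\|\le\epsilon$;*

*(c) $\|(F_i-I)\Pi_+\|+\|F_i\Pi_-\|\le\epsilon$;*

*(d) $\|R_i\Sigma\|\le(1+\epsilon)\tau_i$.*

By (4), each particle agrees with its RMLE sample above the truncation level and with its initial value below it, up to $\epsilon$ times its initial residual. By (c), the ensemble covariance is close to that of a truncated SVD estimator, outside the transition band. No spectral gap or bound on $\sigma_1$ is assumed. The case $r=J-1$, which is typical when the ensemble is smaller than the problem, is included.

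When $J$ is large compared with $r$ itself, we obtain the total iteration count. Let $i(\beta)$ be the first $i$ with $\|R_i\|\le\beta$.

**Theorem 3.4.** *For every $\epsilon\in(0,1)$ there is $C'_\epsilon$ such that the following holds. If $\delta\in(0,1/2]$, $\sigma_r\le1/C'_\epsilon$, and $J-1\ge C'_\epsilon(r+\log(1/\delta))$, then with probability at least $1-\delta$,*

$$
1-\epsilon\le\frac{i(\beta)}{\pi/(2\sigma_r)+\log_2(1/\beta)}\le1+\epsilon\qquad\text{for all }\beta\in(0,1/2].
$$

The next result shows that the linear dependence on $r_i$ in Theorem 3.3 is necessary, and that $C_\epsilon\ge1/(4\epsilon^2)$ for small $\epsilon$.

**Proposition 3.5.** *Fix $0<\epsilon\le1/10$. Let $\Sigma=(1-\epsilon)\tau_iI_r$, so that $\Pi_-=I$, and let $J-1=\lceil r/(4\epsilon^2)\rceil$. As $r,i\to\infty$, we have $\|I-R_i\|\ge1/2$ with probability tending to one.*

**Remark 3.6.** If $\mathbf C_0$ is the prior covariance and $\mathbf H$ is unregularized, the columns of $\mathbf U$ are the likelihood-informed directions of [19]. The balanced truncation method [20] used in [1] is designed to approximate these directions. The iteration thus selects them on its own, in order of importance, and performs RMLE in their span. For the regularized operators of [1] and invertible $\mathbf C_0$, we instead have $\sigma_r^2=\lambda_{\min}(\mathbf C_0\boldsymbol\Gamma_{\rm pos}^{-1})$, where $\boldsymbol\Gamma_{\rm pos}$ is the posterior covariance. Theorem 3.4 then gives the cost of sampling the posterior from an initial ensemble that is too narrow in some direction.

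## 4 Linear analysis

Section 4.1 treats the scalar recursion. For a finite ensemble the matrices $F_s$ do not commute, and the problem does not separate into scalar recursions. We instead approximate $F_s$ in terms of $R_s$ (Section 4.2), prove two opposite scalar inequalities for every vector (Section 4.3), and deduce operator estimates from them (Section 4.4). Section 4.5 proves the remaining results.

### 4.1 Analysis of the scalar recursion

We need a slowed version of (2). For $c\in[1/2,1]$ and $\sigma\in(0,1]$, define $p_s=p_s^c(\sigma)$ by

$$
p_0=1,\qquad p_{s+1}=\frac{p_s}{1+c\lambda_s},\qquad\lambda_s=\sigma^2p_s^2+q_s^2,\qquad q_s=1-p_s.
$$

Then $\sigma^2/2\le\lambda_s\le1$, and $u_s=q_s/p_s$ is the orbit of $0$ under

$$
f(u)=u+c\,\frac{\sigma^2+u^2}{1+u}.\tag{5}
$$

This map is increasing on $[0,\infty)$, since $f'\ge1-c\sigma^2\ge0$.

**Lemma 4.1.** *Uniformly in $s$, $c$, and $\sigma$,*

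$$
cs=\frac1\sigma\arctan\frac{u_s}{\sigma}+\frac{1+c}{2}\log\frac{\lambda_s}{\sigma^2}+\frac{c}{\log(1+c)}\log\frac1{p_s}+O(1).\tag{6}
$$

*In particular,*

$$
\log(1/p_s)\ge\log(1+c)\,\big(s-(T(\sigma)+C)/c\big).\tag{7}
$$

*Proof.* Put $\zeta_s=\sigma+\sqrt{-1}\,u_s$, so that $|\zeta_s|^2=\lambda_s/p_s^2$. Dropping the index on $p,q,\lambda$, equation (5) reads

$$
\zeta_{s+1}=\zeta_s\big(1+cq+\sqrt{-1}\,c\sigma p\big).
$$

The three explicit terms on the right of (6) vanish at $s=0$. In one step their sum increases by

$$
\frac1\sigma\arctan\frac{c\sigma p}{1+cq}+\frac{1+c}2\log\frac{1+2cq+c^2\lambda}{(1+c\lambda)^2}+\frac{c\log(1+c\lambda)}{\log(1+c)}.
$$

Replacing $\arctan t$ by $t$ and $\lambda$ by $q^2$ changes this by $O(\sigma^2p^2)$ and leaves

$$
e(q)=\frac{c(1-q)}{1+cq}+(1+c)\log\frac{1+cq}{1+cq^2}+\frac{c\log(1+cq^2)}{\log(1+c)}.
$$

This function is smooth in $(c,q)\in[1/2,1]\times[0,1]$, with $e(0)=e(1)=c$ and $e'(0)=0$. Hence $|e(q)-c|\le Cq^2p$, and the increment is $c+O(p\lambda)$. Since $p_s\lambda_s\le3(p_s-p_{s+1})$, the errors have a bounded sum. This proves (6). Inequality (7) follows from $\arctan\le\pi/2$ and $\lambda_s\le1$. ∎

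*Proof of Theorem 3.2.* For $c=1$ and $i\ge1$, equation (6) becomes

$$
T(\sigma)-i+\log_2\frac1{p_i}=\frac1\sigma\arctan\frac{\sigma p_i}{q_i}+\log\frac1{\lambda_i}+O(1).
$$

The two explicit terms on the right are nonnegative. Their sum is at most $3/q_i$, because $\lambda_i\ge q_i^2$. This gives (a) and the upper bound in (b). It also gives the lower bound in (b) when $q_i\ge1/2$, and otherwise that bound is trivial. For $\sigma\ge1$, comparison with the increasing map (5) at $\sigma=1$ gives $p_i(\sigma)\le p_i(1)$. ∎

### 4.2 The covariance of a finite ensemble

When $r$ is comparable to $N$, the matrix $EE^\top$ is far from the identity. We therefore measure sampling errors using the norm

$$
|x|_*^2=|x|^2+i^{-2}|\Sigma^{-1}x|^2.
$$

Let $\mathcal G(i,\eta)$ be the event that $\|E\|\le3$, every $F_s$ is invertible, and for all $x,x'\in\mathbb R^r$,

$$
|\langle Z^\top x,E^\top x'\rangle|\le\eta|x|_*|x'|_*,\qquad|\langle E^\top x,E^\top x'\rangle-\langle x,x'\rangle|\le\eta|x|_*|x'|_*.\tag{8}
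$$

Note that $\mathcal G(i,\eta)\subset\mathcal G(s,\eta)$ for $1\le s\le i$.

**Lemma 4.2.** *Let $\eta\in(0,1)$ and $\delta\in(0,1/2]$. If $N\ge C\eta^{-2}(r_i+\log(1/\delta))$, then $\mathcal G(i,\eta)$ has probability at least $1-\delta$. With $r$ in place of $r_i$, the same holds for $\bigcap_i\mathcal G(i,\eta)$, and on this event $\|E\|^2\le1+\eta$.*

*Proof.* Let $D=(I+i^{-2}\Sigma^{-2})^{-1/2}$, so that $\|D\|\le1$ and $\operatorname{tr}D^2=r_i$. Condition (8) says that $DZE^\top D$ and $D(EE^\top-I)D$ have norm at most $\eta$. We use two standard bounds, each valid with probability at least $1-e^{-t}$ for $t\ge1$.

- A standard Gaussian matrix $G$ satisfies $\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|+\sqrt{2t}\,\|A\|\|B\|$ [21, Section 10].
- For $N$ independent centered Gaussian vectors with covariance $K\preceq I$, the empirical second moment differs from $K$ in norm by at most $C(\sqrt a+a)$, where $a=(\operatorname{tr}K+t)/N$ [22].

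Take $t=\log(3/\delta)$. Apply the first bound to $G=\sqrt N ZE^\top$ with $A=B=D$, and to $G=\sqrt N E$ with identity factors. Apply the second with $K=D^2$. This gives (8) and $\|E\|\le3$.

Each $\det F_s$ is real analytic in $E$ and nonzero at $E=0$, so it is nonzero almost surely. For the last assertion, repeat the argument with $D=I$. ∎

Until the proof of Proposition 3.5, we argue deterministically on $\mathcal G(i,\eta)$, with $\eta$ below a small absolute constant. From (4),

$$
X_{t+1}^\top(I+F_t)=X_t^\top+E^\top F_t.\tag{9}
$$

Define the norms $\rho_t(z)=|F_t^{-1/2}z|$. They satisfy $\rho_0(z)=|\Sigma^{-1}z|$ and $\rho_t(X_tg)\le|g|$.

**Lemma 4.3.** *For all $t$ and $z$, we have $\rho_t(z)\le\rho_{t+1}(z)+3|z|$.*

*Proof.* Let $v=F_t^{-1}z$. By Cauchy–Schwarz and (9),

$$
\rho_t(z)^2\le\langle z,v+z\rangle\le\rho_{t+1}(z)\,|X_{t+1}^\top(v+z)|\le\rho_{t+1}(z)\big(\rho_t(z)+3|z|\big).
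$$

Now use $a^2/(a+b)\ge a-b$. ∎

For a fixed $w\in\mathbb R^r$, define the adjoint trajectory

$$
v_t=R_t^{-\top}w,\qquad\xi_t=v_t-w,\qquad g_t=X_t^\top v_t=Z^\top\Sigma w+E^\top\xi_t.
$$

Then $v_{t+1}=v_t+X_tg_t$. Taking the inner product with $v_t$ gives, for $w\ne0$,

$$
|v_{t+1}|\ge|v_t|+|g_t|^2/|v_t|.\tag{10}
$$

The next lemma shows that $\xi_t$ stays in directions where (8) is effective. It yields a finite ensemble version of the mean field covariance identity of [1].

**Lemma 4.4.** *Let $s\le i$ and $v\in\mathbb R^r$. Put $w=R_s^\top v$, $\xi=v-w$, and $b^2=|\Sigma w|^2+|\xi|^2+|w|^2/i^2$. Then*

$$
|\Sigma w|_*+|\xi|_*\le Cb,\qquad\Big||X_s^\top v|^2-|\Sigma w|^2-|\xi|^2\Big|\le C\eta b^2.
$$

*In particular, $b^2\le2(|X_s^\top v|^2+|w|^2/i^2)$.*

*Proof.* Use the trajectory of $w$, for which $v_s=v$. For $t<k\le i$, Lemma 4.3 gives

$$
\rho_t(\xi_k-\xi_t)\le|g_t|+\rho_{t+1}(\xi_k-\xi_{t+1})+3|\xi_k-\xi_{t+1}|.
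$$

Telescoping yields $|\Sigma^{-1}\xi_k|\le3k|\xi_k|+\sum_{t<k}(|g_t|+3|\xi_t|)$. By Cauchy–Schwarz,

$$
|\xi_k|_*^2\le C|\xi_k|^2+\frac Ci\sum_{t<k}\big(|g_t|^2+|\xi_t|^2\big).\tag{11}
$$

Since $|\Sigma w|_*^2=|\Sigma w|^2+|w|^2/i^2$, condition (8) gives

$$
\Big||g_t|^2-|\Sigma w|^2-|\xi_t|^2\Big|\le2\eta\big(|\Sigma w|^2+|w|^2/i^2+|\xi_t|_*^2\big).\tag{12}
$$

Hence $|\xi_t|^2\le|g_t|^2+|w|^2/i^2+2\eta|\xi_t|_*^2$. Sum over $t<s$, insert (11), and absorb the terms multiplied by $\eta$. This gives

$$
\sum_{t<s}|\xi_t|^2\le3\sum_{t<s}|g_t|^2+2|w|^2/i.
$$

Squaring (10) and summing gives

$$
2\sum_{t<s}|g_t|^2\le|v|^2-|w|^2\le2|w||\xi|+|\xi|^2.
$$

These two bounds turn (11), at $k=s$, into $|\xi|_*^2\le C(|\xi|^2+|w|^2/i^2)$. The lemma now follows from (12) at $t=s$. ∎

### 4.3 Scalar comparisons

**Lemma 4.5.** *Let $|w|=1$, $0<\sigma\le\min(1,|\Sigma w|)$, and $1/2\le c\le1-C\eta(1+(i\sigma)^{-2})$. Then, for $s\le i$,*

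$$
|g_s|^2\ge c\big(\sigma^2+(|v_s|-1)^2\big),\qquad|v_s|\ge1/p_s^c(\sigma).
$$

*Proof.* The first bound follows from Lemma 4.4 and $0\le|v_s|-1\le|\xi_s|$. With (10), it gives $|v_{s+1}|-1\ge f(|v_s|-1)$. The second bound follows because $f$ is increasing. ∎

We now consider an arbitrary sequence of problems, ensembles, and realizations in $\mathcal G(i,\eta)$, with

$$
i\to\infty,\qquad\eta\to0.\tag{13}
$$

All dimensions may vary along the sequence. The symbols $o$ and $O$ are uniform over the vectors and intermediate times involved, but may depend on parameters declared fixed. For matrices they refer to the operator norm.

Put $S=i\Sigma$ and $Y=iF_i^{1/2}$. For $\theta>0$, put $S_\theta=(S^2+\theta^2I)^{1/2}$ and $Y_\theta=(Y^2+\theta^2I)^{1/2}$.

**Lemma 4.6.** *For unit vectors $v$, we have $|SR_i^\top v|\le\frac\pi2|R_i^\top v|+o(1)$.*

*Proof.* Fix $m_0>\pi/2$. By homogeneity, it suffices to show that $|Sw|=o(|v_i|)$ whenever $|w|=1$ and $|Sw|>m_0$.

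If $|\Sigma w|\le1$, apply Lemma 4.5 with $\sigma=m_0/i$ and $c=1-o(1)$. Since $T(\sigma)/i\to\pi/(2m_0)<1$, inequality (7) shows that $|v_i|$ is exponentially large in $i$, whereas $|Sw|\le i$.

If $|\Sigma w|>1$, then (10) gives $|v_1|\ge1+|\Sigma w|^2\ge2$. Lemma 4.5 with $\sigma=1$ and $c=1/2$ gives $|g_s|^2\ge|v_s|^2/8$ for $1\le s\le i$. Hence $|v_i|\ge(9/8)^{i-1}|\Sigma w|$. ∎

Let $\omega:[0,\infty)\to[0,\pi/2)$ be the inverse of $m\mapsto m/\cos m$. It is increasing and 1-Lipschitz, with $\omega(0)=0$. The following two inequalities bound $S$ by $\omega(Y)$ from opposite sides.

**Proposition 4.7.** *Fix $L,\theta>0$.*

*(a) If $|v|=1$ and $|Yv|\le L$, then $|v-R_i^\top v|=O(1/i)$ and $|SR_i^\top v|\le\omega(|Yv|)+o(1)$.*

*(b) If $|z|=1$, then $|S_\theta^{-1}z|^{-1}\ge\omega\big(|Y_\theta^{-1}z|^{-1}\big)-o(1)$.*

*Proof of (a).* Let $w=R_i^\top v$ and $\xi=v-w$. Lemma 4.4 gives

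$$
|Sw|^2+i^2|\xi|^2=|Yv|^2+o(1).
$$

Thus $|\xi|=O(1/i)$, $|w|=1-O(1/i)$, and $m=|Sw|/|w|$ is bounded. Fix $m_0>0$. If $m\le m_0$, the desired inequality holds with error $m_0$.

Otherwise, apply Lemma 4.5 to $w/|w|$, with $\sigma=m/i$ and $c=1-o(1)$. The scalar orbit then satisfies $u_i\le|\xi|/|w|=O(1/i)$. Both logarithms in (6) are therefore bounded, and multiplying (6) by $\sigma$ gives

$$
\phi:=\arctan(iu_i/m)=m+o(1).
$$

Consequently,

$$
\frac{\phi}{\cos\phi}=\frac\phi m\sqrt{m^2+i^2u_i^2}\le|Yv|+o(1).
$$

Hence $|Sw|\le m\le\omega(|Yv|)+o(1)$. Since $m_0$ was arbitrary, (a) follows. ∎

*Proof of (b).* Let $m=|S_\theta^{-1}z|^{-1}\ge\theta$. We may assume $m\le\pi/2$, since otherwise there is nothing to prove. Put $\kappa=\theta/i$ and

$$
h_s=\langle z,(F_s+\kappa^2I)^{-1}z\rangle.
$$

Then $h_0=i^2/m^2$, $h_i=i^2|Y_\theta^{-1}z|^2$, and $h_s\le i^2/\theta^2$. We bound how fast $h_s$ can decrease.

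For $s<i$, set

$$
v=(F_s+\kappa^2I)^{-1}z,\qquad g=X_s^\top v,\qquad z'=X_sg=z-\kappa^2v,
$$

and define $w,\xi,b$ as in Lemma 4.4. We have $|z'|\le1$ and $h_s=|g|^2+\kappa^2|v|^2$. Thus $|g|=O(i)$, $|v|=O(i^2)$, and $b=O(i)$.

Use the inequality $\langle z,A^{-1}z\rangle\ge2\langle z,a\rangle-\langle a,Aa\rangle$ with $A=F_{s+1}+\kappa^2I$ and $a=v+z'$. By (9), it gives

$$
h_{s+1}\ge h_s-2\langle g,E^\top z'\rangle+(2-\kappa^2)|z'|^2-|E^\top z'|^2.
$$

Lemma 4.3 yields $|\Sigma^{-1}z'|\le|g|+3s$, so $|z'|_*=O(1)$. Since $g=Z^\top\Sigma w+E^\top\xi$, condition (8) and Lemma 4.4 give $\langle g,E^\top z'\rangle\le|\xi|+o(i)$. Therefore

$$
h_{s+1}\ge h_s-2|\xi|-o(i).\tag{14}
$$

Next, Cauchy–Schwarz gives

$$
h_s=\langle z,w\rangle+\langle z,\xi\rangle\le\sqrt{h_0}\,\big(|\Sigma w|^2+\kappa^2|w|^2\big)^{1/2}+O(i).
$$

Combining this with Lemma 4.4 and $|w|\le|v|$, we obtain

$$
|\xi|^2=h_s-\kappa^2|v|^2-|\Sigma w|^2+o(i^2)\le h_s-h_s^2/h_0+o(i^2).
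$$

With $y_s=h_s/h_0$ and $\psi(y)=2\sqrt{(y-y^2)_+}$, inequality (14) becomes

$$
y_0=1,\qquad y_{s+1}\ge y_s-\frac mi\big(\psi(y_s)+o(1)\big).
$$

Fix $\gamma>0$ and consider the decreasing function $\Phi_\gamma(y)=\int_y^1(\psi(t)+\gamma)^{-1}dt$. Since $\psi$ is bounded and uniformly continuous, far enough along the sequence we have $\Phi_\gamma(y_{s+1})\le\Phi_\gamma(y_s)+m/i$ for every $s<i$. Hence $\Phi_\gamma(\min(y_i,1))\le m$.

As $\gamma\downarrow0$, $\Phi_\gamma(y)$ tends to $\arccos\sqrt y$ uniformly on $[0,1]$. It follows that

$$
|Y_\theta^{-1}z|=\frac{\sqrt{y_i}}m\ge\frac{\cos m}m-o(1).
$$

The left side equals $\cos\phi/\phi$ for $\phi=\omega(|Y_\theta^{-1}z|^{-1})$. The derivative of $\cos t/t$ is at most $-4/\pi^2$ on $(0,\pi/2]$, so $\phi\le m+o(1)$. ∎

### 4.4 Spectral analysis of the residual map

Hayashi [18] showed that two opposite scalar inequalities of this type can force an equality of operators. We need an approximate version that is uniform in the dimension. The point is that, on a spectral interval of width $\theta$, the squares of the two means of $Y_\theta$ in question differ by only $O(\theta^2)$.

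**Lemma 4.8.** *Fix $L>0$, and let $Q$ be the spectral projector of $Y$ for $[0,L)$. Then*

$$
R_i^\top Q=Q+o(1),\qquad SR_i^\top Q=Q\,\omega(Y)+o(1).
$$

*Proof.* The first claim is contained in Proposition 4.7(a). For the second, fix an integer $k$ and divide $[0,L)$ into $k$ intervals of length $\theta=L/k$. Let $v$ be a unit vector in the spectral subspace of one interval $[x,x+\theta)$. Put

$$
w=R_i^\top v,\qquad A=|Y_\theta v|,\qquad B=|Y_\theta^{-1}v|^{-1},\qquad\mu=\omega(B).
$$

Both $B$ and the spectrum of $Y_\theta$ on this subspace lie in $[x',x'+\theta]$, where $x'=\sqrt{x^2+\theta^2}\ge\theta$. For $t$ in that interval, $|t-B^2/t|\le3\theta$. Hence

$$
A^2-B^2=|(Y_\theta-B^2Y_\theta^{-1})v|^2\in[0,9\theta^2].
$$

Since $\omega$ is 1-Lipschitz and vanishes at zero, also $\omega(A)^2-\mu^2\le9\theta^2$.

Proposition 4.7 gives $|w-v|=o(1)$ and

$$
|S_\theta w|^2\le\omega(A)^2+\theta^2+o(1),\qquad|S_\theta^{-1}w|\le1/\mu+o(1),
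$$

where we used $\|S_\theta^{-1}\|\le1/\theta$ and $\mu\ge\omega(\theta)$. Since $|t-\mu|\le|t-\mu^2/t|$ for $t>0$,

$$
|(S_\theta-\mu I)w|^2\le|S_\theta w|^2-2\mu^2|w|^2+\mu^4|S_\theta^{-1}w|^2\le10\theta^2+o(1).
$$

Moreover, $\|S_\theta-S\|\le\theta$ and $|(\omega(Y)-\mu I)v|\le2\theta$. Thus $|Sw-\omega(Y)v|\le7\theta+o(1)$.

Summing over the $k$ orthogonal subspaces with Cauchy–Schwarz gives

$$
\limsup\|SR_i^\top Q-Q\,\omega(Y)\|\le7\theta\sqrt k=7L/\sqrt k.
$$

Now let $k\to\infty$. ∎

*Proof of Theorem 3.3.* We show that, along every sequence (13), the quantities in (a)–(c) tend to zero and $i\|R_i\Sigma\|\le\pi/2+o(1)$. By contradiction, there are then thresholds for $i$ and $\eta$, depending only on $\epsilon$, beyond which (a)–(d) hold on $\mathcal G(i,\eta)$. Lemma 4.2 supplies the probability estimate.

Statement (d) follows from Lemma 4.6. Together with Lemma 4.4, it implies

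$$
F_i=(I-R_i)(I-R_i)^\top+o(1).\tag{15}
$$

*Statement (b).* Put $a=(1-\epsilon)\pi/2+\epsilon<\pi/2$, and fix $L$ with $\omega(L)>a$. Let $Q$ be as in Lemma 4.8, $Q^\perp=I-Q$, and $G=(S+\epsilon I)^{-1}$. That lemma gives

$$
(S+\epsilon I)R_i^\top Q=Q(\omega(Y)+\epsilon I)+o(1).
$$

Multiplying by the bounded matrices $G$ on the left and $(\omega(Y)+\epsilon I)^{-1}$ on the right yields $GQ=Q(\omega(Y)+\epsilon I)^{-1}+o(1)$. Hence $Q^\perp GQ$ and its transpose are $o(1)$.

For a unit vector $z\in\operatorname{ran}Q^\perp$, Proposition 4.7(b) gives $|Gz|\le|S_\epsilon^{-1}z|\le1/\omega(L)+o(1)$. On $\operatorname{ran}\Pi_-$, the diagonal matrix $G$ is at least $1/a$. Therefore

$$
\frac{\|\Pi_-Q^\perp\|}{a}\le\|\Pi_-GQ^\perp\|\le\|\Pi_-Q^\perp\|\,\|GQ^\perp\|+\|QGQ^\perp\|\le\frac{\|\Pi_-Q^\perp\|}{\omega(L)}+o(1).
$$

So $Q^\perp\Pi_-=o(1)$, and Lemma 4.8 gives $(I-R_i^\top)\Pi_-=o(1)$. Every contraction $R$ satisfies $|(I-R)z|^2\le2\langle z,(I-R^\top)z\rangle$. Hence also $(I-R_i)\Pi_-=o(1)$.

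*The bound on $R_i\Pi_+$.* Fix $\gamma\in(0,\epsilon)$, and let $\Pi'$ project onto the coordinates with $\sigma_\ell\le(1-\gamma)\tau_i$. By (b) with $\gamma$ in place of $\epsilon$, both $R_i^\top\Pi'$ and $\Pi'R_i^\top$ equal $\Pi'+o(1)$. In particular, $\Pi_+R_i^\top\Pi'=o(1)$.

If $v$ is a unit vector with $\Pi'v=0$, then $w=R_i^\top v$ satisfies $\Pi'w=o(1)$. Lemma 4.6 now gives

$$
(1-\gamma)^2\big(|w|^2-|\Pi_+w|^2\big)+(1+\epsilon)^2|\Pi_+w|^2\le|w|^2+o(1).
$$

Thus $|\Pi_+w|^2\le\gamma/\epsilon+o(1)$. Letting $\gamma\downarrow0$ proves $R_i\Pi_+=o(1)$.

*The bound on $\Pi_+R_i$.* Fix $k$ and let $i-k\le s<i$. The preceding results apply at iteration $s$, with $\epsilon/2$ in place of $\epsilon$. Writing $D_s=I-R_s^\top$, they give

$$
\Pi_+D_s=\Pi_++o(1),\qquad F_s=D_s^\top D_s+o(1).
$$

With $A_s=\Pi_+R_s$, it follows that $\Pi_+F_s=\Pi_+-A_sD_s+o(1)$. Multiplying $R_s=(I+F_s)R_{s+1}$ by $\Pi_+$ then yields

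$$
2A_{s+1}=A_s(I+D_sR_{s+1})+o(1).
$$

Since $\sqrt t/(1+t)\le1/2$, we have $\|D_sR_{s+1}\|\le\|D_s(I+F_s)^{-1}\|\le1/2+o(1)$. Hence $\|A_{s+1}\|\le\frac34\|A_s\|+o(1)$, and $\limsup\|\Pi_+R_i\|\le(3/4)^k$. Letting $k\to\infty$ completes (a).

Finally, (c) follows from (a), (b), and (15). ∎

### 4.5 Iteration count and ensemble size

*Proof of Theorem 3.4.* By Lemma 4.2, it suffices to consider sequences of realizations in $\bigcap_i\mathcal G(i,\eta)$ with $\eta\to0$ and $\sigma_r\to0$.

For all $i\ge1/\sigma_r$, Lemma 4.5 applies to every unit vector with $\sigma=\sigma_r$ and a common $c=1-o(1)$. Thus $\|R_i\|\le p_i^c(\sigma_r)$, and (7) gives the upper bound, uniformly in $\beta$.

For the lower bound, put $i_0=\lfloor(1-\epsilon/2)\pi/(2\sigma_r)\rfloor$. The proof of Theorem 3.3(b) and (d) gives $\|R_{i_0}\|\to1$ and $\|R_{i_0}\Sigma\|\to0$. Both norms are nonincreasing in the iteration index. Hence $i(\beta)>i_0$, and (4) gives

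$$
\|X_s\|\le(1+o(1))(1+\|R_s\|)\qquad(s\ge i_0).
$$

The numbers $a_s=1/\|R_s\|\ge1$ therefore satisfy

$$
a_{s+1}+3\le(1+\|X_s\|^2)a_s+3\le(2+o(1))(a_s+3).
$$

Thus $1/\beta\le5(2+o(1))^{i(\beta)-i_0}$, which gives the lower bound. ∎

*Proof of Proposition 3.5.* Write $\sigma=(1-\epsilon)\tau_i$, $\alpha_1=1+2\epsilon$, and $\alpha_2=\sqrt{1-4\epsilon^2}$. Limits in this proof are in probability. We use the fact that the extreme singular values of a standard Gaussian $r\times M$ matrix, divided by $\sqrt M$, tend to $1\pm\sqrt y$ when $r/M\to y\in(0,1)$ [23].

This gives $\|E\|\to\alpha_1$. Applied to the restriction of $E$ to $\ker Z$, it gives a smallest singular value tending to $\alpha_2-2\epsilon>1/\sqrt2$. Projecting $g_s$ onto $\ker Z$ shows that, with probability tending to one, every adjoint trajectory satisfies

$$
|g_s|^2\ge|\xi_s|^2/2.\tag{16}
$$

Let $w$ be a unit leading eigenvector of $EE^\top$. Write $E=(EE^\top)^{1/2}V^\top$, where $V$ is a uniformly distributed orthonormal frame independent of $EE^\top$. Then $|V^\top Z^\top w|^2\to4\epsilon^2$ and $\langle Z^\top w,Vw\rangle\to0$. Projecting $g_s$ onto $(\operatorname{ran}V)^\perp$ and onto $Vw$ gives

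$$
|g_s|^2\ge(\alpha_2^2-o(1))\sigma^2+\big(\|E\|\langle w,\xi_s\rangle+o(\sigma)\big)^2.\tag{17}
$$

Put $u_s=|v_s|-1$, so that $0\le u_s-\langle w,\xi_s\rangle\le|\xi_s|^2/2$. Fix $K$ and suppose $u_s\le K\sigma$. If $|\xi_s|\le\sigma^{2/3}$, then $\langle w,\xi_s\rangle=u_s+o(\sigma)$ and we use (17). Otherwise, (16) gives $|g_s|^2\ge\sigma^{4/3}/2$. In both cases (10) implies

$$
u_{s+1}\ge u_s+(1-o(1))\big(\alpha_2^2\sigma^2+\alpha_1^2u_s^2\big).
$$

Until it exceeds $K$, the sequence $u_s/\sigma$ thus dominates the Euler scheme, with step $(1-o(1))\sigma$, for $U'=\alpha_2^2+\alpha_1^2U^2$, $U(0)=0$. This solution blows up at $t_*=\pi/(2\alpha_1\alpha_2)$. Hence $u_s>K\sigma$ for some $s\le t_*/\sigma$.

By (10) and (16), $1/u_s$ then decreases by at least $1/5$ per step while $u_s\le1$. So $u_s\ge1$ for all $s\ge(t_*+5/K)/\sigma+1$.

For $\epsilon\le1/10$ we have $(1-\epsilon)\alpha_1\alpha_2>1$, that is, $t_*<(1-\epsilon)\pi/2=i\sigma$. Choosing $K$ large gives $|v_i|\ge2$. Therefore $|(I-R_i^\top)v_i|=|v_i-w|\ge|v_i|/2$. ∎

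## 5 Conclusion

For linear problems, stopping ensemble Kalman RMLE at iteration $i$ approximately performs RMLE with a singular value decomposition truncated at $\pi/(2i)$. This holds for finite ensembles of size proportional to the effective dimension at that level. A direction of small initial spread $\sigma$ is resolved after about $\pi/(2\sigma)$ iterations, whereas deterministic EKI needs at least $\sigma^{-2}$.

We have not determined the optimal growth of $C_\epsilon$; Proposition 3.5 shows only that it is at least of order $\epsilon^{-2}$. The fluctuations inside the transition band, and the extension of the truncation law to nonlinear forward maps, also remain open.
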